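# Guaranteed numbers of eigenvalues for second-order cone tensor eigenvalue complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider pairs $(\mathcal A,\mathcal B)$ of real tensors of order $m\ge3$ and dimension $n+1$. We ask how many second-order cone complementarity eigenvalues a hypothesis on $\mathcal B$ alone can guarantee. Let $\nu(m,n)$ be the largest $k$ such that, for each $\mathcal B$ in some nonempty open set, almost every $\mathcal A$ gives at least $k$ eigenvalues. The usual positivity hypothesis guarantees exactly one. We prove that $\nu(m,n)=m^n+O(m^{n-1})$ for each fixed even $n$, and that this growth is achieved by tensors of total topological index zero. For all $m\ge 3$ and $n\ge1$, we show that $\nu(m,n)$ equals $(m-1)^{2\lfloor n/2\rfloor}$ up to a factor $O(\sqrt n)$. The construction also gives, for fixed $n$, real self-maps of projective $n$-space of degree $q$ whose fibers over almost all real points contain $q^n-O(q^{n-1})$ real points.

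**Keywords** Second-order cone · Tensor eigenvalue complementarity · Real solutions · Patchworking

**Mathematics Subject Classification** 15A18 · 15A69 · 14P25 · 90C33

## 1 Introduction

Let $\mathrm T^m(\mathbb R^{n+1})$ be the space of real tensors of order $m$ and dimension $n+1$. Throughout, $m\ge3$ and $n\ge1$. A tensor $\mathcal A$ acts on $x\in\mathbb R^{n+1}$ by

$$(\mathcal Ax^{m-1})_j=\sum_{i_2,\dots,i_m}\mathcal A_{ji_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^T(\mathcal Ax^{m-1}).$$

Let $\mathcal K=\{(z,t)\in\mathbb R^n\times\mathbb R:\|z\|\le t\}$ be the second-order cone (SOC). A real number $\lambda$ is an *SOC-complementarity eigenvalue* of $(\mathcal A,\mathcal B)$, or briefly an eigenvalue, if some $x\neq0$ satisfies

$$\mathcal K\ni x\perp(\mathcal Ax^{m-1}-\lambda\mathcal Bx^{m-1})\in\mathcal K.\tag{1.1}$$

Cone eigenvalue problems for tensors were introduced by Ling, He and Qi [12]. Fan, Nie and Zhou [4] treated the orthant, and Hou, Ling and He [8] treated second-order cones. Cheng, Zhang and Ni [2] proposed semidefinite algorithms that list the eigenvalues of (1.1) one at a time. They also gave the upper bound $(n+1)(m^n+(m-1)^n)$ on their number, under regularity assumptions [2, Theorem 3.5].

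Much less is known from below. If $\mathcal B$ is *strictly SOC-positive*, that is, $\mathcal Bx^m>0$ on $\mathcal K\setminus\{0\}$, then every $\mathcal A$ has at least one eigenvalue; see [8] and [2, Lemma 3.6]. We study how far a guarantee of this kind can be improved. Define

$$\nu(\mathcal B)=\sup\{k:\ (\mathcal A,\mathcal B)\text{ has at least $k$ distinct eigenvalues for almost every }\mathcal A\},$$

$$\nu(m,n)=\sup\{k:\ \nu(\mathcal B)\ge k\text{ on some nonempty open subset of }\mathrm T^m(\mathbb R^{n+1})\}.$$

A null set of tensors $\mathcal A$ has to be excluded, because eigenvalues can coincide, as they do for $\mathcal A=0$.

Lower bounds for real solutions are commonly obtained from a topological degree. Eremenko and Gabrielov [3] did this for Wronski maps, and Soprunova and Sottile [14] for projections of toric varieties. Such bounds suffer from cancellation: Khovanskii's inequalities [10] limit the total index of a polynomial vector field. Moreover, Kummer and Shamovich [11, Corollary 2.22] proved that no real morphism $\mathbb P^n\to\mathbb P^n$ with $n\ge2$, given by forms of degree at least two, has only real points in its fibers over real points.

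**Contributions:** For even $n$ we prove

$$(m-2)^n-\big(12\,n!+n2^{n+3}\big)m^{n-1}\ \le\ \nu(m,n)\ \le\ \frac{(m-1)^{n+1}-1}{m-2}.\tag{1.2}$$

Hence $\nu(m,n)\sim m^n$ for fixed even $n$ as $m\to\infty$. This has the same order in $m$ as the upper bound of [2], although $\mathcal A$ is now chosen, outside a null set, to have as few eigenvalues as possible. For all $m\ge3$ and $n\ge1$ we prove

$$\frac{3}{8\sqrt n}(m-1)^{2\lfloor n/2\rfloor}\ \le\ \nu(m,n)\ \le\ 4(m-1)^{2\lfloor n/2\rfloor}.\tag{1.3}$$

So the order of growth in $m$ is $m^n$ for even $n$ and only $m^{n-1}$ for odd $n$. For odd $n\ge3$ we do not determine the leading constant. The tensors we construct are not required to be symmetric.

The lower bound in (1.2) does not come from a global degree, since our tensors have total index zero. We cut the cone by a number of hyperplanes that does not depend on $m$. We show that a tensor $\mathcal A$ of order $m$ can cancel only $O(m^{n-1})$ indices across each hyperplane. We then construct $\mathcal B$ with about $m^n$ indices, almost all of which agree in sign within each cell. The same construction shows that the obstruction of [11] disappears asymptotically.

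Section 2 collects the tools. Section 3 reformulates (1.1) and proves the cell-by-cell lower bound. Section 4 gives the upper bounds, Section 5 the constructions, and Section 6 two examples.

## 2 Preliminaries

Put $d=m-1$ and $s_r=1+d+\dots+d^{r-1}$. Let $\mathbb D$ be the closed unit ball of $\mathbb R^n$. We write $F_{[n]}$ for the first $n$ components of a vector $F$, and $|a|$ for the sum of the entries of $a\in\mathbb N^k$. A zero of a square system is *simple* if the Jacobian is invertible there.

We use parametric transversality [6, Chap. 2] in the following form. Let $G:M\times\mathbb R^N\to\mathbb R^k$ be smooth, with derivative in the second argument onto everywhere. Then $0$ is a regular value of $G(\cdot,a)$ for almost every $a$. In particular, if $\dim M<k$, then $G(\cdot,a)$ has no zero for almost every $a$.

We also need two forms of Bézout's theorem.

**Lemma 2.1**

(1) [5, Example 12.3.1] For pure-dimensional subvarieties of $\mathbb P^n(\mathbb C)$, the sum of the degrees of the irreducible components of their intersection is at most the product of their degrees.

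(2) [13] Consider $n$ equations in $(z,\lambda)$, each of degree at most $m$ in $z$ and at most one in $\lambda$. They have at most $nm^{n-1}$ isolated solutions with $z$ on a given affine hyperplane of $\mathbb C^n$, and at most $2nm^{n-1}$ with $z$ on the quadric $z^Tz=1$.

**Lemma 2.2** Let $Y:\mathbb C^{n+1}\to\mathbb C^r$ be a surjective linear map, and let $G$ be a generic $r$-tuple of forms of degree $d$. The set of $x\in\mathbb P^n(\mathbb C)$ at which $G(x)$ and $Y(x)$ are linearly dependent has pure codimension $r-1$ and degree at most $s_r$.

*Proof* Every component of this determinantal locus has codimension at most $r-1$. The set $\{Y=0\}$ is empty or has codimension $r$. At any other point, dependence imposes $r-1$ independent linear conditions on $G$. So the codimension is $r-1$ for generic $G$. By the Thom–Porteous formula [5, Theorem 14.4], the degree with multiplicities is the coefficient of $t^{r-1}$ in $1/((1-t)(1-dt))$, which is $s_r$. □

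For $r=n+1$ this is the eigenvector count of Cartwright and Sturmfels [1].

## 3 Reformulation and properties of the guaranteed number

As in [2], we normalize eigenvectors to $x=(z,1)$. We write $A(z)=\mathcal Ax^{m-1}$ and $B(z)=\mathcal Bx^{m-1}$. The map $\mathcal A\mapsto A$ is linear and onto the space of polynomial maps $\mathbb R^n\to\mathbb R^{n+1}$ of degree at most $d$. We may therefore work with $A$ and $B$ directly. Put

$$y(z)=(-z,1),\qquad V_F(z)=F_{[n]}(z)+F_{n+1}(z)\,z .$$

Then $V_F(z)=0$ if and only if $F(z)$ is a multiple of $y(z)$.

**Lemma 3.1** [2, Theorem 3.4] The pair $(\lambda,(z,1))$ solves (1.1) if and only if, for some $\mu$,

$$A(z)-\lambda B(z)=\mu\,y(z),\qquad z\in\mathbb D,\quad\mu\ge0,\quad\mu(1-\|z\|^2)=0.\tag{3.1}$$

We call an eigenpair *simple* in either of two cases:

- $\|z\|<1$, and $(z,\lambda)$ is a simple zero of $A-\lambda B$;
- $\mu>0$, and $(z,\lambda,\mu)$ is a simple zero of $A-\lambda B-\mu y$ on $\partial\mathbb D\times\mathbb R^2$.

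Let $Z(B)$ be the set of zeros of $V_B$ in $\mathbb D$. Consider the condition

$$\|z\|<1\ \text{ and }\ B_{n+1}(z)\neq0\qquad\text{for all }z\in Z(B).\tag{3.2}$$

**Definition 3.2** We call $B$ *nondegenerate* if (3.2) holds and all points of $Z(B)$ are simple zeros of $V_B$. The *index* of $z\in Z(B)$ is then

$$\iota(z)=\operatorname{sign}\big(B_{n+1}(z)^{n+1}\det DV_B(z)\big).$$

The *total index* of $B$ is the sum of these indices.

Adding a constant vector $c$ to $B$ changes $(V_B,B_{n+1})$ by $(c_{[n]}+c_{n+1}z,\,c_{n+1})$, which is an invertible linear function of $c$. By transversality, almost every $B$ is nondegenerate. Nondegeneracy is an open condition, and the points of $Z(B)$ move continuously and keep their indices under small perturbations.

**Lemma 3.3** Suppose that $B$ satisfies (3.2).

(1) If $\nu(B)\ge1$, then $(A,B)$ has an eigenvalue for every $A$.

(2) If some $(A_0,B)$ has exactly $k$ eigenpairs, all simple, then $\nu(B)\le k$.

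*Proof* Let $A_i\to A_0$, and let $(z_i,\lambda_i,\mu_i)$ solve (3.1) for $A_i$. Suppose that $|\lambda_i|\to\infty$ along a subsequence. Dividing by $-\lambda_i$ and passing to a limit gives $B(z)=\beta y(z)$ with $\beta(1-\|z\|^2)=0$, contrary to (3.2). So the solutions are bounded, and each limit point solves (3.1) for $A_0$. This proves (1).

In the situation of (2), it shows that for $A$ near $A_0$ every eigenpair is near one of the $k$ given ones. It is also of the same kind, since $\|z\|<1$ and $\mu>0$ are open conditions. By the implicit function theorem there is at most one near each. Thus an open set of maps $A$ has at most $k$ eigenvalues. □

The known existence theorem cannot be improved under its own hypothesis.

**Proposition 3.4** If $\mathcal B$ is strictly SOC-positive, then $\nu(\mathcal B)=1$.

*Proof* We have $\nu(\mathcal B)\ge1$ by [2, Lemma 3.6]. At a point of $Z(B)$ we have $0<x^TB=B_{n+1}(1-\|z\|^2)$, so (3.2) holds.

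Take $A_0(z)=(z,-\|z\|^2)$, which satisfies $x^TA_0=0$. Multiplying (3.1) by $x^T$ gives $\lambda=0$. Then $\mu=-\|z\|^2$, which forces $z=0$. The Jacobian at this eigenpair has determinant $-B_{n+1}(0)\ne0$. Now apply Lemma 3.3(2). □

The next theorem is the source of all our lower bounds. For $h=0$ it is a degree argument of the usual kind. Its purpose is to prevent cancellation between different cells.

**Theorem 3.5** Let $B$ be nondegenerate, and let $H_1,\dots,H_h$ be distinct affine hyperplanes that miss $Z(B)$. Let $U$ range over the components of $\operatorname{int}\mathbb D\setminus\bigcup_jH_j$. Then

$$\nu(B)\ \ge\ \sum_U\Big|\sum_{z\in Z(B)\cap U}\iota(z)\Big|-2hn\,m^{n-1}.\tag{3.3}$$

The same lower bound holds throughout a neighborhood of $B$.

*Proof* We may discard hyperplanes that miss the open ball. For $\theta\in[0,\pi]$ put

$$F=\cos\theta\,B+\sin\theta\,A,\qquad V(z,\theta)=V_F(z),\qquad\mu(z,\theta)=F_{n+1}(z).$$

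For $0<\theta<\pi$ we have $F=\sin\theta\,(A-\lambda B)$ with $\lambda=-\cot\theta$. On this range, the derivative of $(V,\mu)$ in the constant term of $A$ is invertible. Hence, for almost every $A$, zero is a regular value of both $V$ and $(V,\mu)$ on $M\times(0,\pi)$, where $M$ is any of

$$\mathbb R^n,\qquad\partial\mathbb D,\qquad H_j,\qquad H_j\cap\partial\mathbb D,\qquad H_i\cap H_j\ \ (i\ne j).$$

Fix such an $A$. Then $V$ has no zero over the last two kinds of sets, and $(V,\mu)$ has no zero over the last four. At $\theta=0$ and $\theta=\pi$, the zeros of $V$ in $\mathbb D$ are the points of $Z(B)$. They are simple, have $\mu\neq0$, and avoid $\partial\mathbb D$ and all $H_j$.

Consider

$$\Gamma_U=\{(z,\theta)\in\overline U\times[0,\pi]:\ V=0,\ \mu\ge0\}.$$

This set is cut out of a smooth curve by finitely many inequalities. At any point at most one of them is active, and it is active transversally. So $\Gamma_U$ is a compact one-dimensional manifold with boundary. Its boundary points are of three kinds:

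- (a) points $(z,0)$ with $B_{n+1}(z)>0$ and points $(z,\pi)$ with $B_{n+1}(z)<0$, where $z\in Z(B)\cap U$;
- (b) points with $\mu=0$ or $\|z\|=1$, which are eigenpairs by Lemma 3.1;
- (c) points with $z$ on some $H_j$.

Orient the curve by tangent vectors $\dot\gamma$ such that appending the row $\dot\gamma^T$ to $D_{(z,\theta)}V$ gives a positive determinant. The $\theta$-component of $\dot\gamma$ then has the sign of $\det D_zV$. Give a boundary point the sign $+1$ if $\dot\gamma$ points outward there, and $-1$ otherwise.

A point $(z,0)$ of kind (a) has sign $-\operatorname{sign}\det DV_B(z)=-\iota(z)$. A point $(z,\pi)$ of kind (a) has sign $(-1)^n\operatorname{sign}\det DV_B(z)$, which also equals $-\iota(z)$. The signs of all boundary points sum to zero. Therefore $\Gamma_U$ has at least $\big|\sum_{z\in Z(B)\cap U}\iota(z)\big|$ boundary points of kinds (b) and (c).

A point of kind (b) belongs to only one cell, and a point of kind (c) to at most two. The points of kind (c) on $H_j$ are simple solutions of $V_A-\lambda V_B=0$ on $H_j\times\mathbb R$. By Lemma 2.1(2) there are at most $nm^{n-1}$ of them. Summing over $U$, the number of eigenpairs is at least the right side of (3.3).

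It remains to see that the eigenvalues are distinct. The admissible pairs $(z,\mu)$ in (3.1) lie on two manifolds of dimension $n$, namely $\mathbb R^n\times\{0\}$ and $\partial\mathbb D\times\mathbb R$. Two solutions with the same $\lambda$ and $z\ne z'$ therefore give $2n+2$ equations on a manifold of dimension $2n+1$. The evaluation $A\mapsto(A(z),A(z'))$ is onto, so for almost every $A$ there are no such solutions.

Finally, the hypotheses and the right side of (3.3) are unchanged by small perturbations of $B$. □

**Remark 3.6** For almost every $A$, the eigenpairs with $\|z\|=1$ are simple solutions of $V_A-\lambda V_B=0$ on $\partial\mathbb D\times\mathbb R$. There are at most $2nm^{n-1}$ of them by Lemma 2.1(2). All other eigenpairs satisfy $\mathcal Ax^{m-1}=\lambda\mathcal Bx^{m-1}$.

We will produce nondegenerate tensors in the following way.

**Lemma 3.7** Let $(P,p):\mathbb R^n\to\mathbb R^n\times\mathbb R$ be a polynomial map of degree at most $d$. Suppose that the zeros of $P$ in $\mathbb D$ are interior and simple, and that $p\ne0$ at each of them. Then $B=(P,\eta p)$ is nondegenerate for small $\eta>0$. As $\eta\to0$, the points of $Z(B)$ converge bijectively to these zeros, and their indices are $\operatorname{sign}(p^{n+1}\det DP)$.

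*Proof* The map $V_B=P+\eta p\,z$ tends to $P$ in $C^1(\mathbb D)$. □

## 4 Upper bounds on the guaranteed number

For almost every $B$, we now choose an $A_0$ with few eigenpairs.

**Theorem 4.1**

(1) If $B$ is nondegenerate, then $\nu(B)\le|Z(B)|$. For almost every $B$ we have $\nu(B)\le s_{n+1}$.

(2) If $n=2r-1$ is odd, then $\nu(B)\le s_r^2$ for almost every $B$.

Consequently the upper bounds in (1.2) and (1.3) hold.

*Proof* (1) Take $A_0=-y$. Then (3.1) reads $-\lambda B(z)=(1+\mu)y(z)$, so $\lambda\neq0$ and $z\in Z(B)$. By (3.2), the eigenpairs are exactly those with $z\in Z(B)$, $\mu=0$ and $\lambda=-1/B_{n+1}(z)$.

For $F=A_0-\lambda B$ we have

$$(V_F,F_{n+1})=(-\lambda V_B,\,-1-\lambda B_{n+1}).$$

At an eigenpair, the Jacobian of this map is block triangular with invertible diagonal blocks $-\lambda DV_B$ and $-B_{n+1}$. So the eigenpairs are simple, and Lemma 3.3(2) gives $\nu(B)\le|Z(B)|$. Lemma 2.2 with $r=n+1$ and $Y(z,t)=(-z,t)$ gives $|Z(B)|\le s_{n+1}$ for almost every $B$.

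(2) Identify $\mathbb R^{n+1}$ with $\mathbb C^r$. For almost every $B$, we may assume that $B$ is nondegenerate and that all solutions of

$$B(z)=c\,y(z),\qquad (z,c)\in\partial\mathbb D\times\mathbb C,\tag{4.1}$$

are simple as solutions of a real system.

Let $B^+$ and $y^+$ be $B$ and $y$ regarded as $\mathbb C^r$-valued polynomials. Let $B^-$ and $y^-$ have the conjugate coefficients. The complexification of (4.1) is

$$B^+=c^+y^+,\qquad B^-=c^-y^-,\qquad z^Tz=1 .$$

Let $X^\pm\subset\mathbb P^n(\mathbb C)$ be the loci where the homogenizations of $B^\pm$ and $y^\pm$ are dependent. By Lemma 2.2, for almost every $B$ both are pure-dimensional of degree at most $s_r$. At a real solution of (4.1) we have $y^\pm\ne0$, so near it $c^\pm$ is a continuous function on $X^\pm$. Each real solution thus gives an isolated point of $X^+\cap X^-\cap\{z^Tz=1\}$. By Lemma 2.1(1), system (4.1) has at most $2s_r^2$ solutions.

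Now take $A_0=\pm\mathrm iB$. Then (3.1) reads $(\pm\mathrm i-\lambda)B(z)=\mu y(z)$. Since $B$ has no zero in $\mathbb D$, we get $\mu>0$ and $\|z\|=1$. The map

$$(\lambda,\mu)\mapsto c=\frac{\mu}{\pm\mathrm i-\lambda}$$

is a diffeomorphism from $\mathbb R\times(0,\infty)$ onto the lower half-plane for the sign $+$, and onto the upper half-plane for the sign $-$. So the eigenpairs are simple, and they correspond to the solutions of (4.1) with $c$ in that half-plane. One of the two signs gives at most $s_r^2$ eigenpairs, and Lemma 3.3(2) applies.

Finally, $d\ge2$ gives $s_{n+1}\le2d^n$ and $s_r^2\le4d^{n-1}$. □

## 5 Construction of tensors with many guaranteed eigenvalues

### 5.1 A lower bound for all orders and dimensions

The first construction adapts the grid examples used by Khovanskii [10].

**Theorem 5.1** For all $m\ge3$ and $n\ge1$, the lower bound in (1.3) holds.

*Proof* Let $k=1$ if $n$ is odd and $k=m$ if $n$ is even. Let $I=\{s,\dots,s+k-1\}$ be a block of integers, and put

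$$P_i(u)=\prod_{l=0}^{d-1}(u_i-l),\qquad p(u)=\prod_{l=1}^{k-1}\Big(\sum_iu_i-s-l+\tfrac12\Big).$$

The zeros of $P$ are the points $j\in\{0,\dots,d-1\}^n$. Up to a fixed sign, $\det DP(j)$ has sign $(-1)^{|j|}$. The same is true of $p(j)$ when $|j|\in I$. Hence $p^{n+1}\det DP$ has constant sign on the zeros with $|j|\in I$.

For small $\epsilon>0$, the ellipsoid

$$\frac4{k^2}\Big(\sum_iu_i-s-\frac{k-1}2\Big)^2+\epsilon\|u\|^2\le1$$

contains exactly these zeros, all in its interior. Map $\mathbb D$ affinely onto it. Lemma 3.7 and Theorem 3.5 with $h=0$ give

$$\nu(m,n)\ge\#\{j:\ |j|\in I\}.$$

For uniformly random $j$, the variance of $|j|$ is less than $nd^2/12$. By Chebyshev's inequality, at least $\frac34d^n$ points have $|j|$ among at most $2d\sqrt{n/3}+1$ consecutive integers. For odd $n$, this is at most $2d\sqrt n$ integers. For even $n$, these integers are covered by at most $2\sqrt{n/3}+1\le2\sqrt n$ blocks of length $m$. Choosing the best $I$ proves the bound. □

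### 5.2 A colored triangulation

For the asymptotically sharp bound we use Viro's patchworking method [16], in the form by which Sturmfels [15] obtained real solutions from a unimodular triangulation. Colored triangulations appear in [14]. Our column-by-column triangulation is of the "chimney" type described in [7], and its alternation by parity is inspired by Itenberg and Viro [9]. What we add is a choice of signs for which the Jacobian sign can be read from the position of a zero.

Fix $q\ge1$, and let $\Lambda_k=\{a\in\mathbb N^k:|a|\le q\}$. The set $\Lambda_0$ consists of the empty vector. Over $b\in\Lambda_{k-1}$ lies the column of points $(b,j)$ with $0\le j\le\ell(b):=q-|b|$.

Define a *color* $\chi$ and a *sign* $\tau$ recursively. On $\Lambda_0$ put $\chi=0$ and $\tau=1$. Then put

$$\chi(b,j)=2\chi(b)+(j\bmod2),\qquad
\tau(b,j)=\begin{cases}\tau(b),&j=\ell(b),\\ \tau(b)^{j+1}(-1)^{j(j-1)/2},&j<\ell(b).\end{cases}$$

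Thus $\chi(a)\in\{0,\dots,2^k-1\}$ encodes $a\bmod2$ for $a\in\Lambda_k$. Also $\tau(b,0)=\tau(b,\ell(b))=\tau(b)$.

We define families $T_k$ of $(k+1)$-element subsets of $\Lambda_k$, starting with $T_0=\{\Lambda_0\}$. Given $S\in T_{k-1}$, a point $b^*\in S$ and an integer $0\le j^*<\ell(b^*)$, form the *child*

$$S'=\{(b^*,j^*),(b^*,j^*+1)\}\cup\{(b,\ell(b)):b\in S,\ \chi(b)<\chi(b^*)\}\cup\{(b,0):b\in S,\ \chi(b)>\chi(b^*)\}.$$

By induction, the points of each set have distinct colors. The child determines $(S,b^*,j^*)$. Let $T_k$ be the family of all children.

The *type* $t(S')=(t_1,\dots,t_k)$ is the type of $S$ followed by $t_k=\chi(b^*)$, so $0\le t_i<2^{i-1}$. We call $S'$ *exceptional* if $S$ is exceptional or $j^*+1=\ell(b^*)$. The member of $T_0$ is not exceptional.

Let $D(S)$ be the determinant with rows $(a,1)$, $a\in S$, listed by increasing color. Put

$$\varepsilon(S)=D(S)\prod_{a\in S}\tau(a).$$

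**Lemma 5.2** For $S\in T_k$ we have $D(S)=\pm1$, and the color set $\chi(S)$ depends only on the type. Among nonexceptional sets, $\varepsilon(S)$ depends only on the type.

*Proof* We use induction on $k$. The parity of $\ell(b)$ is determined by $\chi(b)$. So $\chi(S')$ is determined by $\chi(S)$ and $\chi(b^*)$.

Suppose that $b^*$ is the $i$th point of $S$ in color order. The points of $S'$ inherit this order, and the two points over $b^*$ occupy rows $i$ and $i+1$, the one of even height first. Subtract row $i$ from row $i+1$. The only remaining nonzero entry of that row is $(-1)^{j^*}$, in column $k$. Therefore

$$D(S')=(-1)^{i+1+k+j^*}D(S).$$

If $S'$ is not exceptional, then

$$\tau(b^*,j^*)\,\tau(b^*,j^*+1)=(-1)^{j^*}\tau(b^*),$$

and every other point of $S'$ has the sign of the point below it. Hence $\varepsilon(S')=(-1)^{i+1+k}\varepsilon(S)$. The position $i$ depends only on the type of $S'$. □

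**Lemma 5.3** For each $k$ there are a function $w:\Lambda_k\to\mathbb R$, positive numbers $L_1,\dots,L_k$, and vectors $\xi(S)\in\mathbb R^k$ for $S\in T_k$, with the following properties.

(1) The function $a\mapsto\langle\xi(S),a\rangle-w(a)$ attains its maximum on $\Lambda_k$ exactly at the points of $S$.

(2) If $S$ has type $t$, then $t_i<\xi_i(S)/L_i<t_i+1$ for all $i$.

Moreover, $|T_k|=q^k$, and at most $3\,k!\,q^{k-1}$ members of $T_k$ are exceptional.

*Proof* The case $k=0$ is trivial. Given the data for $k-1$, put

$$w'(b,j)=Kw(b)+2q\chi(b)j+j^2,$$

where $K$ is large. For the child $S'$ of $(S,b^*,j^*)$, let

$$\zeta=2q\chi(b^*)+2j^*+1,\qquad g_b(j)=\zeta j-2q\chi(b)j-j^2 .$$

For $0\le j<\ell(b)$,

$$g_b(j+1)-g_b(j)=2q\big(\chi(b^*)-\chi(b)\big)+2(j^*-j),\qquad |j^*-j|<q .$$

So for $b\in S$, the maximizers of $g_b$ on the column are exactly the points of $S'$ over $b$.

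Let $g(b)=\max_jg_b(j)$. Since $S$ is affinely independent, there is an $\omega$ such that $\langle\omega,b\rangle+g(b)$ is constant on $S$. It does not depend on $K$. Put $\xi(S')=(K\xi(S)+\omega,\zeta)$. The maximum of $\langle\xi(S'),\cdot\rangle-w'$ on the column over $b$ is

$$K\big(\langle\xi(S),b\rangle-w(b)\big)+\langle\omega,b\rangle+g(b).$$

For large $K$ this is largest exactly when $b\in S$, which proves (1). Property (2) holds for large $K$ with the scales $KL_1,\dots,KL_{k-1},2q$. One value of $K$ serves all the finitely many children.

By (1), the simplices $\operatorname{conv}S$ are distinct cells of a regular subdivision of $\Delta_k=\operatorname{conv}\Lambda_k$. Each has volume $1/k!$ by Lemma 5.2. Clearly $|T_1|=q$. If $|T_{k-1}|=q^{k-1}$, then the simplices of $T_{k-1}$ fill $\Delta_{k-1}$. Since $\ell$ is affine,

$$|T_k|=\sum_{S\in T_{k-1}}\sum_{b\in S}\ell(b)=k!\int_{\Delta_{k-1}}\ell=k!\operatorname{vol}\Delta_k=q^k .$$

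At step $i$, at most $iq^{i-1}$ children have $j^*+1=\ell(b^*)$. A member of $T_{l-1}$ has at most $lq$ children. So the number of exceptional members of $T_k$ is at most

$$\sum_{i=1}^k\frac{k!}{(i-1)!}\,q^{k-1}\le3\,k!\,q^{k-1}.\qquad\square$$

### 5.3 A polynomial map whose signs agree in each cell

**Proposition 5.4** For all $n,q\ge1$ there are a polynomial map $\Phi=(P,p):\mathbb R^n\to\mathbb R^n\times\mathbb R$ of degree at most $q$, and $2^{n+1}-n-2$ hyperplanes of the form $u_i=\mathrm{const}$, with the following properties.

(1) $P$ has exactly $q^n$ complex zeros. They are real and simple, they avoid the hyperplanes, and $p\ne0$ at each of them.

(2) After at most $3\,n!\,q^{n-1}$ zeros are discarded, $p\det DP$ has constant sign on the zeros in each cell of the arrangement.

*Proof* Let $\gamma_l=(1,l,\dots,l^n)^T$. Take $w$ from Lemma 5.3 with $k=n$, and for large $R$ put

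$$\Phi(u)=\sum_{a\in\Lambda_n}\tau(a)\,R^{-w(a)}\,u^a\,\gamma_{\chi(a)} .$$

Write $W(\Phi)=\det(\partial_1\Phi,\dots,\partial_n\Phi,\Phi)$. At a zero of $P$ this equals $p\det DP$.

Fix $S\in T_n$. Substitute $u_i=R^{\xi_i(S)}v_i$, and divide by the largest power of $R$ that occurs. These positive rescalings do not change the sign of $W$. By Lemma 5.3(1), as $R\to\infty$ the coefficients converge to those of

$$\Phi_S(v)=\sum_{a\in S}\tau(a)\,v^a\,\gamma_{\chi(a)} .$$

The first $n$ rows of the matrix $(\gamma_{\chi(a)})_{a\in S}$ form a Vandermonde matrix whose maximal minors are all nonzero. Its kernel is therefore spanned by a real vector with no zero entry. Fix $a_0\in S$. On $(\mathbb R\setminus\{0\})^n$, the vanishing of the first $n$ components of $\Phi_S$ amounts to prescribing a nonzero real value for each monomial $v^{a-a_0}$, $a\in S\setminus\{a_0\}$. These exponents form a basis of $\mathbb Z^n$, because $D(S)=\pm1$. So there is exactly one solution $v_S$.

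The matrix $(v_1\partial_1\Phi_S,\dots,v_n\partial_n\Phi_S,\Phi_S)$ is the product of three matrices: the one with columns $\gamma_{\chi(a)}$, the diagonal one with entries $\tau(a)v^a$, and the one with rows $(a,1)$. In color order, the first has positive determinant. Hence

$$\operatorname{sign}W(\Phi_S)(v)=\varepsilon(S)\operatorname{sign}\Big(v_1\cdots v_n\prod_{a\in S}v^a\Big).\tag{5.1}$$

In particular $v_S$ is a simple zero, and the last component of $\Phi_S$ does not vanish there.

For large $R$, the implicit function theorem gives a simple real zero $u_S$ of $P$, with coordinates $R^{\xi_i(S)}(v_{S,i}+o(1))$. At this zero, $p\det DP$ has the sign (5.1) evaluated at $v_S$. The vectors $\xi(S)$ are distinct by Lemma 5.3(1), so these $q^n$ zeros are distinct. By Lemma 2.1(1) there are no others, even at infinity.

By Lemma 5.2, for nonexceptional $S$ the sign (5.1) depends only on the type of $S$ and the orthant of $u_S$. By Lemma 5.3(2), for large $R$ we have

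$$R^{t_iL_i}<|u_{S,i}|<R^{(t_i+1)L_i}.$$

So both the type and the orthant are determined by the position of $u_S$ relative to the hyperplanes

$$u_i=0,\qquad u_i=\pm R^{lL_i}\qquad(1\le i\le n,\ \ 1\le l<2^{i-1}).$$

There are $\sum_i(2^i-1)=2^{n+1}-n-2$ of them. Discarding the zeros that come from exceptional sets proves (2). □

### 5.4 The asymptotically sharp bound

**Theorem 5.5** Let $n$ be even and $m\ge3$. There is a nonempty open set of nondegenerate tensors $\mathcal B\in\mathrm T^m(\mathbb R^{n+1})$, all of total index zero, on which

$$\nu(\mathcal B)\ge(m-2)^n-\big(12\,n!+n2^{n+3}\big)m^{n-1}.$$

Consequently (1.2) holds, and $\nu(m,n)=m^n+O(m^{n-1})$ for fixed even $n$.

*Proof* Apply Proposition 5.4 with $q=\lfloor d/2\rfloor$. Let $\rho$ exceed the absolute values of all coordinates of the zeros and of all constants defining the hyperplanes. Substitute

$$u_i=2n\rho z_i^2-\rho .$$

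This gives a map $(\tilde P,\tilde p)$ of degree at most $2q\le d$. Each zero of $P$ yields $2^n$ simple zeros of $\tilde P$, and these satisfy $0<z_i^2<1/n$. So $\tilde P$ has exactly $(2q)^n$ zeros, all in the open ball. At each of them,

$$\tilde p\det D\tilde P=(4n\rho)^n\,z_1\cdots z_n\;p\det DP .\tag{5.2}$$

Each old hyperplane pulls back to two hyperplanes. Together with the coordinate hyperplanes, this gives $h<2^{n+2}$ hyperplanes. The sign of (5.2) is constant on the zeros in each new cell, after we discard at most $2^n\cdot3\,n!\,q^{n-1}\le6\,n!\,m^{n-1}$ zeros.

Take $B=(\tilde P,\eta\tilde p)$ as in Lemma 3.7. Since $n$ is even, its indices are the signs of (5.2). Each discarded zero lowers the sum in (3.3) by at most two, so Theorem 3.5 gives

$$\nu(B)\ge(2q)^n-12\,n!\,m^{n-1}-2^{n+3}n\,m^{n-1}.$$

Here $2q\ge m-2$. The reflection $z_1\mapsto-z_1$ permutes the zeros of $\tilde P$ and reverses the sign of (5.2), so the total index is zero. Both conclusions persist in a neighborhood of $B$. The upper bound in (1.2) is Theorem 4.1(1). □

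When the bound of Theorem 5.5 is positive, Lemma 3.3(1) shows that (1.1) is solvable for every $\mathcal A$, although the total index vanishes. By Remark 3.6, for almost every $\mathcal A$ these tensors also have $m^n-O(m^{n-1})$ real generalized eigenvalues in the unconstrained sense. Any method that finds one eigenvalue per pass, as the algorithms of [2] do, needs that many passes.

### 5.5 Maps with almost entirely real fibers

The following consequence holds for both parities of $n$. It complements [11, Corollary 2.22].

**Corollary 5.6** For all $n,q\ge1$ there are $n+1$ real forms of degree $q$ in $n+1$ variables, without a common zero in $\mathbb P^n(\mathbb C)$, with the following property. Almost every $n$-dimensional subspace of their real span has at least

$$q^n-\big(6\,n!+2^{n+3}\big)q^{n-1}$$

common zeros in $\mathbb P^n(\mathbb R)$.

*Proof* Take the degree-$q$ homogenizations of the components of $\Phi$ from Proposition 5.4. The proof of that proposition shows that they have no common zero. Add to the arrangement the facet hyperplanes of a cube that contains all zeros of $P$ in its interior. There are now $h\le2^{n+2}$ hyperplanes. Let $U$ range over the cells inside the cube.

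Let $\Psi=\Phi/\|\Phi\|$, a map to the unit sphere of $\mathbb R^{n+1}$. For a suitable orientation, its Jacobian has the sign of $W(\Phi)$. The poles $\pm e_0=(0,\dots,0,\pm1)$ are regular values, and their preimages are the zeros of $P$. Put

$$\delta_U(e)=\deg(\Psi,U,e)+\deg(\Psi,U,-e).$$

Proposition 5.4 gives $\sum_U|\delta_U(e_0)|\ge q^n-6\,n!\,q^{n-1}$.

Away from the poles, the great circles through $e_0$ are the fibers of a submersion. By Sard's theorem, almost every $e$ has the following properties:

- $\pm e$ are regular values of $\Psi$ and lie outside the images of the hyperplanes;
- the great circle $C$ through $e_0$ and $e$ is transversal to the restriction of $\Psi$ to each hyperplane;
- $C$ misses the images of the pairwise intersections of the hyperplanes.

The points of $\Psi^{-1}(C)$ on one hyperplane are then simple solutions of $n-1$ equations of degree at most $q$. So there are at most $q^{n-1}$ of them. As we move along the shorter arc of $C$ from $e_0$ to $e$, each such point changes $\delta_U$ by at most one, for at most two cells $U$. Hence

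$$|\Psi^{-1}(\{\pm e\})|\ \ge\ \sum_U|\delta_U(e)|\ \ge\ q^n-6\,n!\,q^{n-1}-2hq^{n-1}.$$

These points are common zeros of the polynomials $f^T\Phi$ with $f\perp e$. □

## 6 Examples

**Example 6.1** Let $\mathcal B\in\mathrm T^3(\mathbb R^3)$ have the nonzero entries

$$\mathcal B_{111}=\mathcal B_{222}=4,\qquad\mathcal B_{133}=\mathcal B_{233}=-1,\qquad\mathcal B_{312}=1 .$$

Then $B(z)=(4z_1^2-1,\ 4z_2^2-1,\ z_1z_2)$, and

$$V_B(z)=\big(z_1^2(4+z_2)-1,\ z_2^2(4+z_1)-1\big).$$

For each choice of signs, the map $z\mapsto(\pm(4+z_2)^{-1/2},\pm(4+z_1)^{-1/2})$ is a contraction of $[-1,1]^2$. So $Z(B)$ has one point in each open quadrant, and each satisfies $\|z\|^2\le2/3$. Since

$$\det DV_B=z_1z_2\big(4(4+z_1)(4+z_2)-z_1z_2\big),$$

all four indices equal $1$. Theorems 3.5 and 4.1(1) give $\nu(\mathcal B)=4$. Thus almost every $\mathcal A$ has at least four eigenvalues, and the tensors $\mathcal A$ in some open set have at most four.

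**Example 6.2** Take $n=2$ and $q$ even in Proposition 5.4. There are two types, with color sets $\{0,1,2\}$ and $\{0,2,3\}$. Their zeros lie in $|u_2|<R^{L_2}$ and $|u_2|>R^{L_2}$, respectively.

By (5.1), on the nonexceptional zeros $p\det DP$ has one fixed sign inside this strip. Outside the strip it has a fixed sign times the sign of $u_1$. The three lines $u_1=0$ and $u_2=\pm R^{L_2}$ therefore separate the two signs for all but $O(q)$ of the $q^2$ zeros.
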